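# Influence Maximization from Confounded Action Logs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-based influence maximization selects seeds from a log of past actions, on the premise that a user who acts after a friend was influenced by that friend. Shared tastes and outside trends produce the same pattern. We ask when the log nevertheless determines good seeds.

In our model, each action has a hidden type, of arbitrary distribution, and given the type users act spontaneously at independent times. Influence follows the independent cascade or linear threshold model. Each edge has an unknown probability and an unknown delay distribution, neither depending on the type. We assume that delays lie between two known positive constants, that every user has a constant chance of resisting, and that on every edge the tail is sometimes seen to act early and first.

The answer then depends on the derivative bounds obeyed by the spontaneous adoption curves. If the bounds are *analytic*, as they are for bounded constant rates, polynomially many traces and polynomial time give a $(1-1/e-\varepsilon)$-approximation to the true optimum. If they are *quasi-analytic* but not analytic, finitely many traces suffice, but predicting spread within $\varepsilon$ can require a number superpolynomial in $1/\varepsilon$. In every other case, there are networks on $n$ users where no number of traces gives a ratio better than $n^{-c}$, for some $c>0$.

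## 1. INTRODUCTION

Influence maximization asks for $k$ users whose activation leads to the largest expected number of adoptions [12]. The probabilities that define this objective are seldom known. Goyal, Bonchi and Lakshmanan [8] therefore proposed to work directly from an *action log*, which records who did what and when. In their credit distribution model, a user who performs an action gives credit to the friends who performed it earlier, and the seeds are chosen to collect the most credit.

However, acting earlier is not the same as exerting influence. Suppose that a user $v$ and her followers all act independently at rate 1, and that we watch for $H$ time units. A follower who acts was preceded by $v$ with probability $(1-e^{-H})/2$. The credit of $v$ thus grows linearly with the number of followers, although seeding $v$ activates nobody else. Subtracting an average background rate does not solve the problem in general. Friends like the same movies, react to the same publicity, and may be consistently early or late in doing so. None of this is recorded in the log.

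These observations raise several questions. Can timing separate influence from hidden causes when we know nothing about their distribution? Must we know the shape of the delays, or observe each user initiating actions? *When does a confounded action log determine a seed set that is good for the true spread, and when can this set be found efficiently?*

We answer these questions under the assumptions of Section 3: bounded positive delays, resistance, support, and derivative bounds on spontaneous adoption. Our contributions are as follows.

- We formulate influence maximization from logs with hidden types. Neither the type distribution nor the delay distributions have a parametric form, and the log does not say which adoptions were spontaneous (Section 3).

- We show that if the derivative bounds are not quasi-analytic, hidden types can reproduce a supercritical cascade exactly. This rules out approximation within $n^{-c}$, even from unlimited data. If the bounds are not analytic, spread cannot in general be predicted within $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)$ traces (Section 4).

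- We give a convex method for assigning credit that matches both boundaries. It recovers the influence probabilities for every quasi-analytic class. For every analytic class it uses polynomial time and polynomially many traces, with the constants of the assumptions held fixed. The network may have cycles, unbounded degrees and supercritical cascades (Section 5).

## 2. BACKGROUND

Let $G=(V,E)$ be a directed graph with $n$ users, none of them isolated, and let $N_{in}(u)$ be the set of in-neighbors of $u$. We use the live-edge form of the two standard models [12]. In the *Independent Cascade* (IC) model, each edge $(v,u)$ is live independently with probability $p_{v,u}$. In the *Linear Threshold* (LT) model, each user $u$ independently has at most one live incoming edge, which is $(v,u)$ with probability $p_{v,u}$. The spread $\sigma(S)$ is the expected number of users reachable from $S$ by live edges. Write $\mathrm{OPT}_k=\max_{|S|=k}\sigma(S)$.

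PROBLEM 1 (INFLUENCE MAXIMIZATION). *Given $G$, $p$ and $k$, find a set of $k$ users with spread $\mathrm{OPT}_k$.*

The greedy algorithm with simulations achieves spread $(1-1/e-\varepsilon)\mathrm{OPT}_k$ with probability $1-\eta$, in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\eta)$ [12].

### 2.1 Other Related Work

Credit distribution [8] approximates its own objective, with no guarantee for the true spread. Balkanski et al. [4] obtain such a guarantee from observed cascades on stochastic block models. The closest result is due to Zhang et al. [17], who handle arbitrary IC and LT networks. Their cascades run in discrete steps from seeds that are observed and chosen independently, and all later adoptions are caused by influence. Cao et al. [5] study a causal objective using replicated diffusion experiments. We know of no earlier approximation guarantee from passive logs with hidden homophily.

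Shalizi and Thomas [15] show that homophily and contagion cannot in general be separated by observation. Aral et al. [3] adjust for observed covariates, and Anagnostopoulos et al. [2] test for influence by shuffling adoption times. Jin and Huang [11] recover Hawkes networks with latent subprocesses, assuming a common decay function and rank conditions.

The idea that timing can separate an effect from unobserved selection is that of Abbring and van den Berg [1], who prove identification for two durations with mixed proportional hazards. Quasi-analytic classes have been used for identification in random coefficient models [6]. Cascades with random edge delays follow Gomez-Rodriguez et al. [7]. Under IC, our loss function is a relative of the interaction screening objective of Vuffray et al. [16].

## 3. CONFOUNDED ACTION LOGS

**Data Model.** Actions are independent and identically distributed, and time is measured from the release of each action. An action has a hidden *type* $z$, drawn from an arbitrary unknown distribution. Given $z$, the users draw independent *spontaneous times* $\xi_u\in(0,\infty]$, with curves

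$$s_{u,z}(t)=\Pr[\xi_u>t\mid z].$$

Independently of $z$ and $\xi$, the live edges are drawn from the IC or LT model. Each live edge receives an independent delay $D_{v,u}$ from its own unknown distribution. The other edges have $D_{v,u}=\infty$. User $u$ acts at time

$$T_u=\min\Big(\xi_u,\ \min_{v\in N_{in}(u)}(T_v+D_{v,u})\Big).$$

Thus $T_u$ is the length of a shortest path to $u$, where a path starting at $w$ also pays $\xi_w$. The *trace* of the action lists the pairs $(u,T_u)$ with $T_u\le H$.

**Assumptions.** We are given constants $0<\delta<\Delta<H$, $\alpha\in(0,1)$ and $B>0$, and a parameter $\gamma\in(0,1)$ that may depend on $n$. We are also given a positive sequence $M=(M_j)$ with $M_0=1$ and $M_j/M_{j-1}$ nondecreasing.

- **(A1) Delays.** Every finite delay lies in $[\delta,\Delta]$.
- **(A2) Resistance.** For all $u$ and $z$, $s_{u,z}(H)\ge\alpha$. Also, $u$ has no live incoming edge with probability at least $\alpha$.
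- **(A3) Support.** For each $(v,u)\in E$, $\Pr[T_v\le H-\Delta,\ T_v<T_u]\ge\gamma$.
- **(A4) Smoothness.** For all $u$, $z$ and $j$, $|s_{u,z}^{(j)}|\le B^jM_j$ on $[0,H]$.

Assumption (A1) says that reacting takes some time and that influence eventually expires. The second part of (A2) is also used without confounding [13]. Assumption (A3) can be checked from the log. It does not require that $v$ ever act spontaneously.

**Three Classes.** We call $M$ *analytic* if $M_j\le C^jj!$ for some $C$ and all $j$. We call it *quasi-analytic* if

$$\sum_{j\ge1}M_{j-1}/M_j=\infty.$$

Analytic sequences are quasi-analytic. We use the Denjoy–Carleman theorem [9, §1.3]: if $M$ is quasi-analytic, a function that satisfies the bounds in (A4) on an interval and vanishes on a subinterval is identically zero.

Static homophily, where the type gives each user a constant rate of at most $B$, satisfies (A4) with $M_j=1$. By Cauchy's estimates, the analytic case also covers all rates that extend holomorphically, with a uniform bound, to the points within a fixed distance of $[0,H]$. Examples are sinusoidal weekly cycles and Gaussian bursts, with hidden user-specific shifts. The sequence $M_j=\prod_{i\le j}i\ln(i+1)$ is quasi-analytic but not analytic. The sequence $M_j=(j!)^{1.01}$ is neither.

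PROBLEM 2 (INFLUENCE MAXIMIZATION FROM CONFOUNDED LOGS). *Given $G$, the choice of IC or LT, the parameters above, a budget $k$ and a collection of traces, find $k$ users whose spread $\sigma$ approximates $\mathrm{OPT}_k$.*

Edges of $G$ may have probability zero, so any supergraph of the true network that satisfies (A3) can be used.

## 4. WHY SMOOTHNESS MATTERS

How much can hidden types imitate? The next two results hold under both IC and LT, for any $0<\delta<\Delta<H$.

THEOREM 1. *Suppose that $M$ is not quasi-analytic. There are constants $\alpha,\gamma,B,c>0$ and arbitrarily large graphs with the following property. For $k=1$, every algorithm and every number of traces, there is an instance satisfying (A1)–(A4) on which the chosen seed has expected spread at most $n^{-c}\,\mathrm{OPT}_1$.*

THEOREM 2. *Suppose that $M$ is not analytic, and let $G$ be a single edge $(v,u)$. There are constants $\alpha,\gamma,B>0$ with the following property. For every $A>0$, there are arbitrarily small $\varepsilon$ such that estimating $\sigma(\{v\})$ within $\varepsilon$, with probability $2/3$ on every instance satisfying (A1)–(A4), requires more than $\varepsilon^{-A}$ traces.*

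**Real Trees.** Consider a tree directed away from its root, on which IC and LT coincide. Give every user spontaneous rate 1. Give every edge probability $p\le1/2$ and a continuously differentiable delay distribution function $F$ satisfying (A1). We call this a *real* tree. It satisfies (A2)–(A4) with constants depending only on $H$, $\Delta$ and $M$.

Record times above $H$ as $\infty$, and let $\mu$ be the resulting law of a rate-1 exponential variable. Given $T_v=x$, a child $u$ is inactive at time $t$ with probability $e^{-t}(1-pF(t-x))$. Hence the trace has density $\prod_{(v,u)\in E}\kappa_F(T_v,T_u)$ with respect to $\mu^V$, where for $x,t\le H$,

$$\kappa_F(x,t)=1-pF(t-x)+pF'(t-x),\qquad \kappa_F(x,\infty)=1-pF(H-x),$$

and $\kappa_F(\infty,\cdot)=1$. We define $\kappa_f$ by the same formulas for any differentiable $f$.

**Fake Trees.** Let $\tau(\omega)=\sup_{j\ge0}|\omega|^j/M_j$. It is at least 1 and is nondecreasing in $|\omega|$.

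LEMMA 1. *Let $B_0>0$, and let $f(x)=\sum_\omega\hat f(\omega)e^{i\omega x}$ be a real trigonometric series with*

$$p\sum_\omega|\hat f(\omega)|\,(1+|\omega|)\,\tau(\omega/B_0)^2\le\frac1{12}.\tag{1}$$

*On any tree with out-degrees at most $q$, there is an instance with no influence whose trace has density proportional to $\prod\kappa_f(T_v,T_u)$. It satisfies (A2)–(A4) with constants depending only on $q,B_0,H,\Delta$ and $M$.*

PROOF. Call a function $a$ on $[0,H]\cup\{\infty\}$ *admissible* if $|a|\le1/2$ and $|a^{(j)}|\le B_0^jM_j/2$ on $[0,H]$ for all $j$. A unit sinusoid of frequency $\omega$, divided by $2\tau(\omega/B_0)$ and set to zero at $\infty$, is admissible. So is half the indicator of $\infty$.

A sinusoid in $t-x$ is a sum of two products of a sinusoid in $x$ and a sinusoid in $t$. We can therefore write

$$\kappa_f(x,t)-1=\sum_i\lambda_i\,a_i(x)\,b_i(t)$$

with admissible $a_i,b_i$ and $\lambda_i\ge0$. Frequency $\omega$ contributes weight at most $8p|\hat f(\omega)|(1+|\omega|)\tau(\omega/B_0)^2$ for finite $t$, and at most $4p|\hat f(\omega)|\tau(\omega/B_0)$ for $t=\infty$. By (1), $\sum_i\lambda_i\le1$.

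Let $(a,b)$ equal each of $\pm(a_i,b_i)$ with probability $\lambda_i/2$, and $(0,0)$ otherwise. Then

$$\kappa_f(x,t)=\mathbb E\big[(1+a(x))(1+b(t))\big].$$

Draw such a pair independently for every edge, and let $z$ be the list of pairs. Assign the factor $1+a$ to the tail of the edge and $1+b$ to its head. Let $\varphi_{u,z}$ be the product of the at most $q+1$ factors assigned to $u$, and let $Z_{u,z}=\int\varphi_{u,z}\,d\mu$.

Reweight the law of $z$ in proportion to $\prod_uZ_{u,z}$, and give $\xi_u$ the conditional density $\varphi_{u,z}/Z_{u,z}$ with respect to $\mu$. With no influence, the trace has density proportional to $\mathbb E\prod_u\varphi_{u,z}(T_u)=\prod\kappa_f(T_v,T_u)$.

Each conditional density is at least $3^{-q-1}$. This gives (A2), and it gives (A3) through the event $\{\xi_v\le H-\Delta,\ \xi_u>H\}$. Finally, $-s'_{u,z}(t)=e^{-t}\varphi_{u,z}(t)/Z_{u,z}$, and $Z_{u,z}\ge 2^{-q-1}$. Our condition on $M$ implies $M_iM_j\le M_{i+j}$, so Leibniz's rule gives (A4). □

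**Choosing the Delays.** Put $\beta=(\Delta-\delta)/2$ and $x_0=(\Delta+\delta)/2$. We use delays $x_0+U$, where $U$ has a density on $[-\beta,\beta]$ and characteristic function $\chi$. Let $f_0$ be the $4H$-periodic extension of the indicator of $[x_0,x_0+2H)$, and put $f(x)=\mathbb Ef_0(x-U)$. Then $f=F$ on $[-H,H]$, so $\kappa_f=\kappa_F$. The frequencies of $f$ are the multiples of $\pi/(2H)$, and $|\hat f(\omega)|\le|\chi(\omega)|$.

As in the classical construction of cutoff functions [9, §1.3], $U$ will be a sum of independent uniform variables. A summand uniform on $[-y,y]$ contributes a factor of at most $\min(1,1/(y|\omega|))$ to $|\chi(\omega)|$.

*Proof of Theorem 1:* Choose $B_0$ so that the numbers $y_j=M_{j-1}/(B_0M_j)$ sum to at most $\beta/4$. Let $U$ have two summands of half-width $y_j$ for each $j$, and three more of half-width $\beta/6$. Since $\prod_{i\le j}(y_i|\omega|)^{-1}=M_j(B_0/|\omega|)^j$ for every $j$, we get

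$$|\chi(\omega)|=O\big((1+|\omega|)^{-3}\,\tau(\omega/B_0)^{-2}\big).$$

Thus (1) holds for some constant $p\in(0,1/2]$. Set $q=\lceil2/p\rceil$. By Lemma 1, a real complete $q$-ary tree has a fake counterpart with exactly the same trace distribution.

Take $2^\ell$ disjoint complete $q$-ary trees of depth $\ell$. Make one of them real, uniformly at random, and make the others fake with independent types. The log is independent of this choice, so any algorithm selects a seed in the real tree with probability $2^{-\ell}$.

A seed in a fake tree has spread 1, while $\mathrm{OPT}_1\ge(pq)^\ell\ge2^\ell$. The expected ratio is therefore at most $2^{1-\ell}$ on average, and hence for some choice of the real tree. Since $n\le2^\ell q^{\ell+1}$, the theorem follows. □

*Proof of Theorem 2:* We first claim that $\ln\tau(\Omega)=o(\Omega)$ along some sequence $\Omega\to\infty$. Otherwise $\tau(\omega)\ge c_1e^{c_2\omega}$ for all $\omega\ge0$, with $c_1,c_2>0$. At $\omega=M_j/M_{j-1}$ the supremum defining $\tau$ is attained at $j$. This gives $M_j=\omega^j/\tau(\omega)\le j!/(c_1c_2^j)$, so $M$ would be analytic.

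For large $\Omega$ in this sequence, let $r=\lfloor\beta\Omega/e\rfloor$, and let $U$ have $r$ summands of half-width $\beta/r$. For $|\omega|>\Omega$ we have $|\chi(\omega)|\le e^{-r}(\Omega/|\omega|)^3$. Let $f_\Omega$ be the series of $f$ restricted to $|\omega|\le\Omega$. Then, uniformly,

$$|f-f_\Omega|+|f'-f_\Omega'|=O(\Omega^2e^{-r}).$$

The function $f_\Omega$ satisfies (1) with $B_0=1$ and $p=\Theta(\Omega^{-2}\tau(\Omega)^{-2})=e^{-o(\Omega)}$. Lemma 1, with $q=1$, gives a fake edge whose trace is within total variation distance $O(\Omega^2e^{-r})$ of the real one.

The two values of $\sigma(\{v\})$ are $1$ and $1+p$. An estimate within $\varepsilon=p/3$ distinguishes them, so it needs at least a constant times $e^r/\Omega^2$ traces. For large $\Omega$ this exceeds $\varepsilon^{-A}$. □

## 5. INFLUENCE MAXIMIZATION

We now show that Theorems 1 and 2 describe the only obstacles that $M$ can present. In asymptotic statements, $\delta,\Delta,H,\alpha,B$ and $M$ are fixed.

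THEOREM 3. *Assume (A1)–(A4) with $M$ quasi-analytic, and let $\varepsilon,\eta\in(0,1/2)$. From a number of traces depending only on $n,\gamma,\varepsilon,\eta$ and the fixed constants, Algorithm 1 finds, with probability at least $1-\eta$, valid parameters $\hat p$ with*

$$\sum_{(v,u)\in E}|\hat p_{v,u}-p_{v,u}|\le\varepsilon.\tag{2}$$

*Their spread function satisfies $|\hat\sigma(S)-\sigma(S)|\le2\varepsilon\,\mathrm{OPT}_1$ for every $S$. With probability at least $1-2\eta$, the returned seed set has spread at least $(1-1/e-5\varepsilon)\mathrm{OPT}_k$.*

*If $M$ is analytic, the number of traces and the running time are polynomial in $n$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\eta)$. If $M_j=1$ for all $j$, then $(|E|/(\varepsilon\gamma))^{4+o(1)}\log(1/\eta)$ traces suffice.*

### 5.1 Overview of our method

Choose an integer $K\ge H/\delta$. If $M$ is analytic, with $M_j\le C^jj!$, require also $K\ge4BCH$. Rescale time so that $H=K$. All delays are now at least 1, and in the analytic case the rescaled $B$ satisfies $BC\le1/4$.

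**True Credit.** Fix a user $u$. Let $\psi(x)=e^{-x}$ under IC and $\psi(x)=1-x$ under LT, and put $L=\psi^{-1}(\alpha)$. For $v\in N_{in}(u)$, define

$$h_v(x)=\psi^{-1}(\Pr[D_{v,u}>x]),\qquad \theta_v=\psi^{-1}(1-p_{v,u}).$$

The function $h_v$ is nondecreasing and right-continuous. It equals 0 for $x<1$ and $\theta_v$ for $x\ge\Delta$. By (A2), $\sum_v\theta_v\le L$. The *true credit* that $u$ owes its neighbors at time $t$ is

$$\Gamma_t(T)=\sum_{v\in N_{in}(u)}h_v(t-T_v).$$

In both models, if the neighbors' times are held fixed, $\psi(\Gamma_t)$ is the probability that no neighbor's influence reaches $u$ by time $t$.

For $t>1$, let $\mathcal G_t$ consist of all mixtures of the zero function and the functions $L\cdot\mathbf 1[T_v\le x]$, where $v\in N_{in}(u)$ and $x\le t-1$. Each $g\in\mathcal G_t$ has the form $\sum_vg_v(T_v)$ and takes values in $[0,L]$. Writing each $h_v$ as an integral of step functions shows that $\Gamma_t\in\mathcal G_t$. For $t\le1$ we have $\Gamma_t=0$.

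The method has four steps.

1. Suppose that the credit is known at some times in $(j-1,j]$. Dividing the indicator that $u$ is inactive by $\psi(\Gamma_t)$ removes the effect of influence and leaves the hidden curve (Lemma 2).
2. Continue this curve to $(j,j+1]$ by a linear formula that is valid for all types at once (Lemma 3).
3. Fit the credit that explains the gap between the continued curve and the observed behavior of $u$. This is a convex problem (Lemma 4). Repeat until time $K$.
4. Read off the share of each neighbor (Lemma 5), and select the seeds greedily (Lemma 6).

The types are never estimated.

### 5.2 Proof of Theorem 3

Let $X=(X_w)_{w\ne u}$ be the times at which the other users would act if $u$ were deleted. Write $s(t)=s_{u,z}(t)$, and let $\|\cdot\|$ be the $L^2$ norm under the joint law of $(z,X)$.

LEMMA 2. *Let $f$ be a bounded function of the times of the users other than $u$, which treats all times above $t+1$ as $\infty$. Then*

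$$\mathbb E\big[\mathbf 1[T_u>t]\,f(T)\big]=\mathbb E\big[s(t)\,\psi(\Gamma_t(X))\,f(X)\big].$$

PROOF. If $T_w\ne X_w$, a shortest path to $w$ passes through $u$, so $X_w>T_w\ge T_u+1$. Hence $f(T)=f(X)$ whenever $T_u>t$. A shortest path to $u$ visits $u$ only once, so $T_u=\min(\xi_u,\min_v(X_v+D_{v,u}))$. Given $z$, the variable $\xi_u$, the vector of delays into $u$, and $X$ are independent. Therefore $\Pr[T_u>t\mid z,X]=s(t)\psi(\Gamma_t(X))$. □

LEMMA 3. *There are numbers $b_d\to0$ and $\Lambda_d\ge1$, depending only on $B$ and $M$, with the following property. Let $1\le j<K$, let $t\in(j,j+1]$, and put $t_i=j-1+i/d$ for $1\le i\le d$. There are coefficients $c_i$ with $\sum_i|c_i|\le\Lambda_d$ such that every curve satisfying (A4) obeys*

$$\Big|s(t)-\sum_ic_is(t_i)\Big|\le b_d.$$

*If $M$ is analytic, we may take $\Lambda_d=11^d$ and $b_d=(2B)^dM_d/d!\le2^{-d}$.*

PROOF. In the analytic case, use Lagrange interpolation. The remainder formula gives $b_d$, since $|t-t_i|\le2$. Moreover,

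$$\sum_i|c_i|\le\sum_{i=1}^d\frac{(2d)^{d-1}}{(i-1)!\,(d-i)!}=\frac{4^{d-1}d^d}{d!}\le11^d.$$

In general, translate time so that $j=1$. Let $\mathcal K$ be the set of all functions on $[0,2]$ satisfying the bounds in (A4), including the bound of order zero. It is convex and symmetric, and it is compact in the uniform norm by the Arzelà–Ascoli theorem.

Let $b'_d$ be the largest uniform norm of a member of $\mathcal K$ that vanishes at $t_1,\dots,t_d$. Then $b'_d\to0$. Otherwise, a limit of such functions would be a nonzero member of $\mathcal K$ vanishing on $[0,1]$, contrary to the Denjoy–Carleman theorem.

We now use the standard separation argument for linear optimal recovery, due to Smolyak. The set

$$\{(f(t_1),\dots,f(t_d),f(t)):f\in\mathcal K\}$$

is compact and convex, and it omits the point $(0,\dots,0,b'_d+1/d)$. Take a linear functional that is larger at this point than anywhere on the set. Its last coefficient is positive, because the set contains the origin. Normalizing this coefficient to 1 and using symmetry gives $|f(t)-\sum_ic_if(t_i)|\le b'_d+1/d$ on $\mathcal K$.

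To obtain a single $\Lambda_d$, first round $t$ up to a multiple of $1/d$. Only finitely many coefficient vectors are then needed, and the error grows by at most $BM_1/d$. □

**The Loss.** Fix $t$, $t_i$ and $c_i$ as in Lemma 3. Suppose that we have estimates $\hat\Gamma_{t_i}\in\mathcal G_{t_i}$, taken to be zero when $j=1$. Put $\Phi(x)=\int_0^x dy/\psi(y)$, and define

$$W=\sum_ic_i\,\frac{\mathbf 1[T_u>t_i]}{\psi(\hat\Gamma_{t_i}(T))},\qquad \ell(g)=\mathbb E\big[\mathbf 1[T_u>t]\,\Phi(g(T))-W\,g(T)\big].\tag{3}$$

For $g\in\mathcal G_t$, the expression inside the expectation can be computed from the trace. It is convex in $g$, since $1\le\Phi''\le\alpha^{-2}$ on $[0,L]$. Let $\hat\ell$ be its average over $N$ fresh traces.

LEMMA 4. *Suppose that $\|\hat\Gamma_{t_i}-\Gamma_{t_i}\|\le\rho$ for all $i$. Let $\hat\Gamma_t$ minimize $\hat\ell$ over $\mathcal G_t$ to within $N^{-1/2}$. With probability at least $1-\eta'$,*

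$$\|\hat\Gamma_t-\Gamma_t\|\le C_0\big(b_d+\Lambda_d(\rho+\nu)\big),\qquad \nu=\Big(\frac{\log(nN/\eta')}{N}\Big)^{1/4},$$

*where $C_0\ge1$ depends only on $\alpha$.*

PROOF. Every $g\in\mathcal G_t$, and every $\hat\Gamma_{t_i}$, treats all times above $j$ as $\infty$. Since $j\le t_i+1$, Lemma 2 applies to each term of (3). With all functions evaluated at $X$, it gives

$$\ell(g)=\mathbb E\big[s(t)\psi(\Gamma_t)\Phi(g)-(s(t)+r)\,g\big],\qquad r=\sum_ic_is(t_i)\frac{\psi(\Gamma_{t_i})}{\psi(\hat\Gamma_{t_i})}-s(t).$$

On $[0,L]$, the function $\psi$ is 1-Lipschitz and at least $\alpha$. By Lemma 3, $\|r\|\le b_d+\Lambda_d\rho/\alpha$. Using $\psi\Phi'=1$, $\Phi''\ge1$ and $s(t)\psi(\Gamma_t)\ge\alpha^2$, we obtain

$$\begin{aligned}\ell(g)-\ell(\Gamma_t)&=\mathbb E\Big[s(t)\psi(\Gamma_t)\big(\Phi(g)-\Phi(\Gamma_t)-\Phi'(\Gamma_t)(g-\Gamma_t)\big)-r\,(g-\Gamma_t)\Big]\\&\ge\frac{\alpha^2}{2}\|g-\Gamma_t\|^2-\|r\|\,\|g-\Gamma_t\|.\end{aligned}$$

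Consequently, if $\ell(g)\le\ell(\Gamma_t)+\zeta$, then

$$\|g-\Gamma_t\|\le2\alpha^{-2}\|r\|+\alpha^{-1}\sqrt{2\zeta}.\tag{4}$$

It remains to bound $\zeta$ for $g=\hat\Gamma_t$. The loss on one trace is a $(2\Lambda_d/\alpha)$-Lipschitz function of $g(T)\in[0,L]$, and it vanishes at 0. On $N$ traces, $\mathcal G_t$ is the convex hull of at most $nN+1$ vectors in $\{0,L\}^N$. By Massart's lemma, its Rademacher complexity is $O(L\sqrt{\log(nN)/N})$. The contraction lemma and the Rademacher deviation bound [14, Ch. 26] give

$$\sup_{g\in\mathcal G_t}|\hat\ell(g)-\ell(g)|=O(L\Lambda_d\nu^2/\alpha)$$

with probability at least $1-\eta'$. Since $\Gamma_t\in\mathcal G_t$, we may take $\zeta=O(\Lambda_d\nu^2)$ in (4), with a constant depending only on $\alpha$. □

Lemma 4 controls only the total credit. Errors for different neighbors might cancel, particularly when one neighbor activates another. The next lemma bounds this cancellation.

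Write $\hat\Gamma_K=\sum_v\hat g_v(T_v)$ and $e_v(y)=\hat g_v(y)-h_v(K-y)$. Then $|e_v|\le L$, and $e_v(y)=0$ for $y>K-1$.

LEMMA 5. *Suppose that $\|\hat\Gamma_K-\Gamma_K\|\le\rho\le1$, and let $m=\lceil6L+\log_2(n^2/\rho)\rceil$. Then*

$$\sum_{v\in N_{in}(u)}\mathbb E|e_v(X_v)|\le4\,|N_{in}(u)|\,\rho\,(2m^K/\alpha^2)^K.$$

PROOF. We work in the network without $u$, and all sums range over $N_{in}(u)$. Put $Q(X)=\sum_we_w(X_w)$, so that $\mathbb E|Q(X)|\le\rho$. Let $X^v$ be the times when $v$ is deleted as well, with $X^v_v=\infty$. Let $R(w)$ be the set of users other than $w$ that reach $w$ by at most $K$ live edges.

Consider the event that $\xi_v>K$ and $v$ has no live incoming edge. Given $z$, it has probability at least $\alpha^2$, and it is independent of the pair $(X^v,\mathbf 1[v\in R(w)])$. On this event, $X$ and $X^v$ agree up to time $K$. Hence every nonnegative function $f$ of the times up to $K$ and of $\mathbf 1[v\in R(w)]$ satisfies

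$$\mathbb Ef(X^v)\le\alpha^{-2}\,\mathbb Ef(X).\tag{5}$$

Next, we have the identity

$$e_v(X_v)=Q(X)-Q(X^v)-\sum_{w\ne v}\big(e_w(X_w)-e_w(X^v_w)\big).$$

A term of the last sum is nonzero only if $X_w<X^v_w$ and $X_w\le K-1$. A shortest path to $w$ then passes through $v$, so $v\in R(w)$ and $X^v_w>X_w\ge X_v+1$. Writing $Y^j_w(X)=|e_w(X_w)|\,\mathbf 1[X_w>j]$, we conclude that

$$Y_v^{j-1}(X)\le|Q(X)|+|Q(X^v)|+\sum_w\mathbf 1[v\in R(w)]\big(Y^j_w(X)+Y^j_w(X^v)\big).$$

Let $A_j=\sum_w\mathbb EY^j_w(X)$. Taking expectations, applying (5) and summing over $v$ gives

$$A_{j-1}\le2\alpha^{-2}\Big(|N_{in}(u)|\,\rho+\sum_w\mathbb E\big[|R(w)|\,Y_w^j(X)\big]\Big).$$

Under IC, the probabilities of the edges entering any user sum to at most $L$. The user therefore has $m$ or more live incoming edges with probability at most $L^m/m!\le2^{-m}$. Under LT this never happens.

If no user has that many live incoming edges, then $|R(w)|\le m^K$. The remaining event contributes at most $nL\cdot n2^{-m}\le\rho$ for each $w$. Thus

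$$A_{j-1}\le x\big(2|N_{in}(u)|\,\rho+A_j\big),\qquad x=2m^K/\alpha^2\ge2.$$

Since $A_K=0$, we get $A_0\le2|N_{in}(u)|\rho\,(x+\dots+x^K)\le4|N_{in}(u)|\rho\,x^K$. □

The last ingredient is a standard coupling argument.

LEMMA 6. *If (2) holds with $\varepsilon\le1/2$, then $|\hat\sigma(S)-\sigma(S)|\le2\varepsilon\,\mathrm{OPT}_1$ for every $S$.*

PROOF. Replace $p$ by $\hat p$ on the incoming edges of one user at a time. Let $\sigma^*$ be the largest spread of a single user in any of the resulting models.

At the step for $u$, we can couple its live incoming edges so that they change with probability at most $\sum_v|\hat p_{v,u}-p_{v,u}|$. A change affects only the users reachable from $u$, and this set does not depend on the edges entering $u$. Summing over the steps, every spread in every intermediate model is within $\varepsilon\sigma^*$ of its true value. In particular $\sigma^*\le\mathrm{OPT}_1+\varepsilon\sigma^*$, so $\sigma^*\le2\,\mathrm{OPT}_1$. □

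*Proof of Theorem 3:* Choose $\rho\le1$ so that, with $m$ as in Lemma 5,

$$4|E|\,\rho\,(2m^K/\alpha^2)^K\le\varepsilon\gamma/2.\tag{6}$$

This is possible with $1/\rho=(|E|/(\varepsilon\gamma))^{1+o(1)}$. Set $\rho_K=\rho$ and $d_K=1$. For $j=K-1,\dots,1$, set

$$d_j=\min\{d\ge1:3C_0b_d\le\rho_{j+1}\},\qquad\rho_j=\frac{\rho_{j+1}}{3C_0\Lambda_{d_j}}.\tag{7}$$

The *grid of block $j$* consists of the times $j-1+i/d_j$ for $1\le i\le d_j$. Let $\eta'=\eta/(2n\sum_jd_j)$, and choose $N$ so that $\nu\le\rho_1$.

**Total credit.** On the first grid, the zero estimate is exact. Suppose that the error is at most $\rho_j$ on grid $j$. By Lemma 4 and (7), a fresh batch of $N$ traces gives error at most $\rho_{j+1}$ on grid $j+1$. By a union bound, with probability at least $1-\eta/2$, every user has $\|\hat\Gamma_K-\Gamma_K\|\le\rho$.

**Edge probabilities.** Take one more batch. For an edge $(v,u)$, let $\hat\theta_v$ be the average of $\hat g_v(T_v)$ over the traces with $T_v\le K-\Delta$ and $T_v<T_u$, or zero if there are none. Put $\hat p_{v,u}=1-\psi(\hat\theta_v)$. These parameters are valid in both models, because $\sum_v\hat\theta_v\le\sum_v\sup\hat g_v\le L$.

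On each trace used in the average, $T_v=X_v$ and $h_v(K-T_v)=\theta_v$. By (A3), the conditional mean of $\hat g_v(T_v)$ is within $\mathbb E|e_v(X_v)|/\gamma$ of $\theta_v$. By Lemma 5 and (6), these biases sum to at most $\varepsilon/2$ over all edges.

Require also that $N$ be at least a large constant times $|E|^2\varepsilon^{-2}\gamma^{-1}\log(n/\eta)$. By the Chernoff and Hoeffding bounds, with probability at least $1-\eta/2$, every average has at least $\gamma N/2$ terms and is within $\varepsilon/(2|E|)$ of its mean. Since $\psi$ is 1-Lipschitz, (2) follows.

**Seeds.** By Lemma 6 and the guarantee of the greedy algorithm, the returned set satisfies

$$\sigma(S)\ge\big((1-1/e-\varepsilon)(1-2\varepsilon)-2\varepsilon\big)\mathrm{OPT}_k\ge(1-1/e-5\varepsilon)\,\mathrm{OPT}_k.$$

**Number of traces.** We use $KN$ traces, and this number is finite because $b_d\to0$.

If $M$ is analytic, then $d_j\le1+\log_2(3C_0/\rho_{j+1})$. Hence $1/\rho_j\le11(3C_0/\rho_{j+1})^5$, and $1/\rho_1=O(\rho^{-5^K})$. Both requirements on $N$ are met with $N=O(\rho_1^{-4}\log(n/(\eta\rho_1)))$, which is polynomial.

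If $M_j=1$ for all $j$, then $b_d=(2B)^d/d!$, so $d_j=o(\log(1/\rho_{j+1}))$. This gives $1/\rho_1=\rho^{-1-o(1)}$, and the stated bound follows. The running time is bounded in Section 5.3. □

### 5.3 Algorithm

Algorithm 1 collects the steps above.

---
**Algorithm 1** *Seeds from a confounded log*

**Input:** $G$, $k$, the model parameters, and $K$ batches of $N$ traces
**Output:** parameters $\hat p$ and a seed set $S$

1. Compute the grids from (6) and (7).
2. For every user, set $\hat\Gamma_t\leftarrow0$ on grid 1.
3. For $j=1,\dots,K-1$, every user, and every $t$ on grid $j+1$: form $W$ from the estimates on grid $j$, and let $\hat\Gamma_t$ minimize the loss (3) on batch $j$ over $\mathcal G_t$, to within $N^{-1/2}$.
4. For every edge, compute $\hat p_{v,u}$ from $\hat\Gamma_K$ and batch $K$.
5. Run the greedy algorithm on $(G,\hat p,k)$.

---

**Running time.** In the analytic case, the coefficients $c_i$ are explicit and the grids have logarithmic size. Each problem in step 3 is a convex minimization over a polytope with at most $nN+1$ explicitly listed vertices. Since $\Phi''\le\alpha^{-2}$, its curvature constant is at most $L^2/\alpha^2$. The Frank–Wolfe method therefore has error $O(L^2/(\alpha^2I))$ after $I$ iterations [10], and $O(\sqrt N)$ scans of the vertices suffice. It returns a mixture of threshold functions, which supplies the terms $\hat g_v$. The total number of arithmetic operations is polynomial.

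## 6. CONCLUSIONS AND DISCUSSION

We asked when credit taken from an action log can be made to reflect true influence. Under (A1)–(A4), good seeds can be found for all values of the constants exactly when $M$ is quasi-analytic. Spread can be predicted from polynomially many traces, for all values of the constants, exactly when $M$ is analytic. In particular, static homophily with bounded rates does not prevent a $(1-1/e-\varepsilon)$-approximation, however the rates of different users are correlated.

The results have limits. For general analytic $M$, the degree of our polynomial grows exponentially with $K$, and we have not evaluated the method on real logs. Theorem 2 concerns prediction. It leaves open whether a constant approximation ratio can be reached from polynomially many traces in the intermediate classes. Our method needs both a minimum and a maximum delay, so it does not cover the exponential decay from lag zero used in [8]. Finally, it assumes that the choice of IC or LT is known and that the strength of influence does not depend on the hidden type. Relaxing these conditions is a natural next step.
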